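\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}

\title{Lower Bounds and Weighted KS Statistics for One Sided Quantile Regression with Bracketed Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the best Hausdorff rate of convergence of confidence regions for the identified set in one sided linear quantile regression when the outcome is reported in brackets of width $w$ and is sometimes missing. With $d$ regressors and $\eps_n=(\log n)/n$, Armstrong (2014) obtains the rate $\eps_n^{2/(d+4)}$ under a density condition that excludes brackets. I take $d\ge2$ continuous regressors and slope vectors bounded away from zero. The quantile of the unbracketed upper bound is assumed to have two derivatives and a nonvanishing gradient, and to touch the regression planes only in the interior of the support, somewhere with positive curvature. At each such distribution, the best rate among regions that are valid without smoothness conditions is $\eps_n^{2/(d+5)}$ for coarse brackets, $(w\eps_n)^{2/(d+6)}$ for intermediate ones, and $\eps_n^{2/(d+4)}$ only when $w=O(\eps_n^{2/(d+4)})$. Armstrong's variance weighted statistic attains these rates if its windows are unions of thin parallel slabs. With his tuning, balls give at best $\eps_n^{1/(d+2)}$ for fixed brackets, and no VC class of convex windows attains the intermediate rate. I also find the best rate when coverage is required only under $s\in[1,2]$ derivatives. With fixed brackets, full adaptation to smoothness is impossible.
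\end{abstract}

\section{Introduction}

This paper asks how far the rates of convergence known for conditional moment inequality models carry over to survey data reported in brackets. The model is a linear regression for the $\tau$th quantile of a latent outcome, for which only an upper bound $W_i$ is observed. With $\ell_\theta(x)=\theta_1+x'\beta$ and $\theta=(\theta_1,\beta)$, the identified set is
\[
\Theta_0(P)=\{\theta\in\Theta\mid P(W_i\le \ell_\theta(X_i)\mid X_i)\le\tau\text{ a.s.}\}.
\]
A confidence region $\CC_n$ should cover this set uniformly over a large class of distributions. Its accuracy is measured by the Hausdorff distance $d_H(\CC_n,\Theta_0(P))$.

Armstrong (2014) constructs such regions from a Kolmogorov-Smirnov (KS) statistic. The statistic averages the moment function over windows in the space of regressors and divides each average by a truncated standard deviation. Coverage requires no smoothness. If the conditional quantile of $W_i$ happens to have two derivatives, the region converges at the rate $\eps_n^{2/(d+4)}$, where $\eps_n=(\log n)/n$ and $d$ is the number of regressors. This is the rate that Stone (1982) gives for an estimator that knows the smoothness. The result needs $W_i$ to have a conditional density (Assumption 5.7 there; my references use the numbering of the October 2011 version). Armstrong observes that the assumption fails for a survey with fixed brackets, and he gives no rate for that case.

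I show that the rate itself fails, for every valid procedure, and I determine the rate that replaces it. Let the brackets have width of order $w$, which may change with $n$, and let $d\ge2$. Suppose that the data before bracketing satisfy a version of Armstrong's conditions with two derivatives, together with conditions on the slopes, the gradient and curvature of the quantile, and the probability of nonresponse (Assumptions \ref{a:design}, \ref{a:reg} and \ref{a:curv}). Among regions that are valid for all distributions, the best rate is
\begin{equation}\label{e:three}
\begin{cases}
\eps_n^{2/(d+5)} & \text{if } w\ge \eps_n^{1/(d+5)},\\
(w\eps_n)^{2/(d+6)} & \text{if } \eps_n^{2/(d+4)}\le w\le \eps_n^{1/(d+5)},\\
\eps_n^{2/(d+4)} & \text{if } w\le \eps_n^{2/(d+4)}.
\end{cases}
\end{equation}
Thus fixed brackets cost exactly as much as one more regressor. Adding brackets does not improve the rate until there are about $\eps_n^{-1/(d+5)}$ of them, and about $\eps_n^{-2/(d+4)}$ are needed to recover the rate for continuous data. The lower bound includes the logarithm and holds at each distribution satisfying the assumptions, however many derivatives it has.

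The rates in (\ref{e:three}) are attained by Armstrong's statistic with new windows, which I call combs. A comb is a stack of thin slabs, one just above each of several consecutive cutpoints of the regression index. The shape of the windows matters for the rate. With fixed brackets and Armstrong's tuning, balls give a rate no better than $\eps_n^{1/(d+2)}$, and so do boxes when no slope coefficient vanishes. When $w$ is a power of $n$ strictly inside the middle range of (\ref{e:three}), every VC class of convex windows loses a power of $n$.

I then ask what can be gained by assuming smoothness. Suppose that coverage is required only when the bracket probabilities have $s$ derivatives in the regressors and the log density of the regressors is Lipschitz, while the true quantile has $\alpha$ derivatives, with $1\le s\le\alpha\le2$ and $\alpha>1$. For fixed brackets the best rate is
\[
\eps_n^{1/(2+1/s+(d-1)/\alpha)},
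\]
and I give the formula for all $w$. (For $\alpha<2$, optimality is in the minimax sense, in a specific design.) At $s=\alpha$ this is Stone's rate, so brackets cost nothing in rate to a researcher who knows and imposes the smoothness. What is lost is adaptation. A region can adapt in the $d-1$ directions along which the regression index is constant, but not in the remaining one.

The results add to the literature on conditional moment inequalities, which includes Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013), Armstrong and Chan (2016), Chetverikov (2018) and Armstrong (2018). The last three give adaptive or minimax rates for tests when the conditional moment is H\"older continuous. With brackets it has jumps. Manski and Tamer (2002) and Beresteanu and Sasaki (2021) study regression with interval data. Brackets with no missing outcomes lead to the maximum score problem and its cube root rate (Manski, 1985; Kim and Pollard, 1990). The idea of aligning instruments with the regression index appears in that setting in Chen and Lee (2019) and Rosen and Ura (2025).

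Several ingredients come from nonparametric statistics. My exponent for fixed brackets and $s=1$ is the one that Tsybakov (1997) finds for estimating a level set with a smooth boundary. Here it arises from the coverage requirement, even at a fixed smooth distribution, in the manner of Low (1997) and Cai and Low (2004). The logarithm in the lower bound comes from a mixture argument of the kind used by D\"umbgen and Spokoiny (2001) and D\"umbgen (2003). Tang, Banerjee and Kosorok (2012) find a transition in the spacing of a grid for current status data without regressors. I am not aware of earlier work that obtains the dependence on $w$ in (\ref{e:three}), the dependence on $s$, or the failure of convex windows.

Section \ref{s:setup} sets out the model and explains the rates informally. Section \ref{s:cov} treats coverage. Section \ref{s:rate} gives matching upper and lower bounds, and Section \ref{s:other} treats convex windows. Section \ref{s:concl} concludes. All proofs are in the appendix.

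I write $E_n$ and $P_n$ for sample means and frequencies, $|G|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, and $\wedge$, $\vee$ for minimum and maximum. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed quantities $d,\tau,\eta,\alpha,s,L,A$ introduced below, and never on $n$, $w$ or $P$. The same holds for the threshold implicit in ``for large $n$'' in Theorems \ref{t:cov}, \ref{t:up} and \ref{t:convex}. Probabilities are outer or inner where needed.

\section{Setup and Overview of Results}\label{s:setup}

Fix $\tau\in(0,1)$. A survey uses known cutpoints $\T=\{t_1<\dots<t_K\}$. The data are iid pairs $(X_i,W_i)$ with $W_i\in\T\cup\{\infty\}$. Here $W_i$ is the upper end of the reported bracket, and $W_i=\infty$ for the top bracket and for nonresponse. Let $F(u|x)=P(W_i\le u|X_i=x)$. Let $\lfloor u\rfloor$ be the largest cutpoint not exceeding $u$, or $-\infty$ if there is none, so that $F(u|x)=F(\lfloor u\rfloor|x)$. The following assumption is maintained throughout, for a fixed small constant $\eta\in(0,1/4]$.

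\begin{assumption}\label{a:design}
(i) $d\ge2$, and $X_i$ takes values in a compact convex subset $\X$ of the unit ball of $\mathbb R^d$ with nonempty interior. (ii) $\Theta=\mathbb R\times B$, where $\eta\le\|\beta\|\le1/\eta$ for $\beta\in B$. (iii) $\T\subset[-1/\eta,1/\eta]$ and $w\le t_{k+1}-t_k\le w/\eta$ for all $k$, where $1/n\le w\le1$.
\end{assumption}

The cutpoints, and hence $P$, may depend on $n$. Let $\PP$ be the set of all distributions on $\X\times(\T\cup\{\infty\})$.

For a class $\G$ of subsets of $\mathbb R^d$, called windows, Armstrong's statistic and region are
\begin{equation}\label{e:stat}
T_n(\theta)=\sup_{m}\frac{(-E_nm)\vee0}{\hat\sigma(m)\vee\sigma_n},\qquad
\CC_n(\G)=\{\theta\in\Theta\mid T_n(\theta)\le c_n\}.
\end{equation}
Here $\hat\sigma(m)^2=E_nm^2-(E_nm)^2$, and the supremum is over the moments
\[
m=[\tau-I(W_i\le\ell_\theta(X_i))]\,I(X_i\in G),\qquad G\in\G.
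\]

Let $\Pi_\beta$ be the projection onto the orthogonal complement of $\beta$. A \emph{comb built on $\theta=(\theta_1,\beta)\in\Theta$} is a set
\begin{equation}\label{e:comb}
G=\bigcup_{t\in\T'}\{x\mid t\le\ell_\theta(x)<t+b,\ \|\Pi_\beta(x-x_c)\|\le h\},
\end{equation}
where $\T'$ is a set of consecutive cutpoints, $0<b\le w$, $h>0$ and $x_c\in\mathbb R^d$. The sets in the union are disjoint, and I call them teeth. Let $\G_{\rm comb}$ be the class of all combs built on all $\theta\in\Theta$.

\subsection{Intuition for the Rates}

Let $q(x)$ be the conditional quantile of the upper bound before bracketing, and suppose it has $\alpha$ derivatives. Take a regression plane tangent to $q$ and raise it by $a$. It now exceeds $q$ by about $a$ on a ball of radius about $a^{1/\alpha}$. Without brackets the moment inequality fails on this whole ball. The failure is detected when $a^2\cdot a^{d/\alpha}$ exceeds $\eps_n$, which gives Armstrong's rate.

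With brackets, the inequality fails only where $\lfloor\ell_\theta(x)\rfloor>q(x)$. This requires $\ell_\theta(x)$ to lie less than $a$ above a cutpoint. The failures are therefore confined to slabs of thickness about $a$, spaced about $w$ apart. The ball meets one slab if $w>a^{1/\alpha}$. It meets about $a^{1/\alpha}/w$ slabs if $a<w<a^{1/\alpha}$, and the slabs merge if $w<a$. These are the three cases in (\ref{e:three}). Between the slabs the inequality holds with slack of order $w$, so a window that includes the gaps has a positive mean when $a$ is much smaller than $w$.

If the bracket probabilities are known to have $s$ derivatives, each slab can be thickened to $a^{1/s}$. The squared signal is then of order
\[
M(a)=a^{2+(d-1)/\alpha}\min\big\{a^{1/\alpha},\ a^{1/s}(1\vee a^{1/\alpha}/w)\big\}.
\]
The solution of $M(a)=\eps_n$ is
\begin{equation}\label{e:rate}
r_n(s,\alpha)=\eps_n^{1/(2+d/\alpha)}\vee\Big[\eps_n^{1/(2+1/s+(d-1)/\alpha)}\wedge(w\eps_n)^{1/(2+1/s+d/\alpha)}\Big].
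\end{equation}
The rate in (\ref{e:three}) is $r_n(1,2)$.

\section{Coverage of the Identified Set}\label{s:cov}

I use window classes that satisfy the following counting condition for some constant $A$.

\begin{assumption}\label{a:count}
For $n\ge2$, the events $\{X_i\in G\}$ and $\{X_i\in G,\,W_i\le\ell_\theta(X_i)\}$, with $G\in\G$ and $\theta\in\Theta$, pick out at most $n^A$ subsets of any $2n$ points.
\end{assumption}

Every VC class satisfies this condition. Lemma \ref{l:count} shows that $\G_{\rm comb}$ does too, with $A$ depending only on $d$ and $\eta$. Except in Section \ref{s:other}, I set
\begin{equation}\label{e:tune}
\kappa_n=2\sqrt{(A+4)\eps_n},\qquad \underline\tau=\tau\wedge\frac{1-\tau}2,\qquad \sigma_n=\kappa_n,\qquad c_n=20\kappa_n/\underline\tau .
\end{equation}

I also define a region that uses smoothness. For $s\in[1,2]$ and a continuously differentiable $g$ on $\X$, let
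\[
\|g\|_s=\sup_x\|\nabla g(x)\|+\sup_{x\ne y}\frac{\|\nabla g(x)-\nabla g(y)\|}{\|x-y\|^{s-1}}.
\]
Let $\PP_s(L)$ consist of the $P\in\PP$ such that $\|F(t|\cdot)\|_s\le L$ for all $t\in\T$, and $X_i$ has a positive density on $\X$ whose logarithm is $L$-Lipschitz. Put $L_1=L+L^2$. The region $\CC_n^{s}$ is defined by (\ref{e:stat}) with the moments for $\theta=(\theta_1,\beta)$ replaced by
\begin{equation}\label{e:smoothmom}
m=[\tau'-I(W_i\le\ell_{\theta'}(X_i))]\,I(X_i\in G),\qquad \tau'=\tau+L_1\Big(\frac b{2\|\beta\|}\Big)^s.
\end{equation}
Here $G\subseteq\X$ ranges over combs built on $\theta'=(\theta_1',\beta)$ whose tooth width $b$ satisfies $\theta_1'\le\theta_1+b/2$ and $\tau'\le(1+\tau)/2$. In words, a tooth may now straddle the plane $\ell_\theta=t$, and $\tau'-\tau$ allows for the resulting bias.

\begin{theorem}\label{t:cov}
For large $n$,
\[
\inf_{P\in\PP}P\big(\Theta_0(P)\subseteq\CC_n(\G_{\rm comb})\big)\ge1-\frac1n,\qquad
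\inf_{P\in\PP_s(L)}P\big(\Theta_0(P)\subseteq\CC_n^s\big)\ge1-\frac1n .
\]
\end{theorem}

\section{Rates of Convergence}\label{s:rate}

\subsection{Upper Bounds}

For $\alpha\in(1,2]$, let $\Q_\alpha$ be the set of $P\in\PP$ that satisfy the next assumption.

\begin{assumption}\label{a:reg}
For some $V_i\in\mathbb R\cup\{\infty\}$, $W_i$ is the smallest element of $\T\cup\{\infty\}$ with $W_i\ge V_i$. There is a function $q:\X\to[t_1+\eta,t_K-\eta]$ such that:
\begin{itemize}
\item[(i)] $X_i$ has a density between $\eta$ and $1/\eta$ on $\X$.
\item[(ii)] $P(V_i\le q(x)|X_i=x)=\tau$, and given $X_i=x$, $V_i$ has a density between $\eta$ and $1/\eta$ on $[q(x)-\eta,q(x)+\eta]$.
\item[(iii)] $\|q\|_\alpha\le1/\eta$ and $\|\nabla q\|\ge\eta$ on $\X$.
\item[(iv)] $q(x)>\ell_\theta(x)$ whenever $\theta\in\Theta_0(P)$ and $x\in\X$ is within $\eta$ of the boundary of $\X$.
\end{itemize}
\end{assumption}

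One can think of $V_i$ as the latent outcome for respondents and as $\infty$ for nonrespondents. Parts (i) and (ii), the smoothness of $q$, and part (iv) are versions of Armstrong's conditions, imposed on $V_i$ in place of $W_i$. The lower bound on $\|\nabla q\|$ is new. It makes $q$ cross each cutpoint transversally.

\begin{theorem}\label{t:up}
Let $\alpha\in(1,2]$ and $s\in[1,\alpha]$. There is a $C$ such that, for large $n$,
\begin{align*}
\sup_{P\in\Q_\alpha}P\big(d_H(\CC_n(\G_{\rm comb}),\Theta_0(P))>C\,r_n(1,\alpha)\big)&\le1/n,\\
\sup_{P\in\Q_\alpha\cap\PP_s(L)}P\big(d_H(\CC_n^s,\Theta_0(P))>C\,r_n(s,\alpha)\big)&\le1/n .
\end{align*}
\end{theorem}

Neither region depends on $\alpha$.

\subsection{Lower Bounds}

The lower bounds need only coverage of each point of the identified set. Say that $\CC_n$ has level $1-\gamma$ over a class $\PP'$ if
\[
\liminf_{n\to\infty}\ \inf_{P\in\PP'}\ \inf_{\theta\in\Theta_0(P)}P(\theta\in\CC_n)\ge1-\gamma .
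\]
The next assumption says that there is some nonresponse or top coding, and that $q$ is curved near one point where it equals a cutpoint.

\begin{assumption}\label{a:curv}
$P(W_i=\infty|X_i)\ge\eta$. There is an $\bar x$ with $q(\bar x)\in\T$ such that every $x$ with $\|x-\bar x\|\le\eta$ lies in $\X$ and satisfies $\nabla q(x)\in B$ and
\[
q(y)\ge q(x)+\nabla q(x)'(y-x)+\eta\|y-x\|^2\qquad\text{for all }y\in\X.
\]
\end{assumption}

If the conditions on $x$ hold on some fixed ball, then $q(\bar x)\in\T$ can be arranged for all small $w$ by moving $\bar x$ within a smaller ball. The following example satisfies all of the assumptions for every $w$.

\begin{example}\label{ex}
Let $X_i$ be uniform on the unit ball $\X$, and let $\T=w\mathbb Z\cap[-10,10]$. Let $\beta^*=6(1,\dots,1)'/\sqrt d$, $B=\{\beta\mid\|\beta-\beta^*\|\le1/2\}$ and $\ell^*(x)=-1+x'\beta^*$. The latent outcome is $\ell^*(X_i)+U_i$. The error $U_i$ is independent of $X_i$ and has a logistic cdf $\Lambda$, shifted so that $\Lambda(0)=\tau$. Put $q_0(x)=x'\beta^*+2\|x\|^2$. Take any $q$ such that $q_0-1/2\le q\le q_0$, $q=q_0$ for $\|x\|\ge1/2$, $\|\nabla q-\nabla q_0\|\le1$, and $\|q\|_\alpha$ is bounded by a fixed constant. Let person $i$ respond with probability $\tau/\Lambda(q(X_i)-\ell^*(X_i))$, independently of $U_i$. Then
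\[
P(V_i\le u|X_i=x)=\tau\,\frac{\Lambda(u-\ell^*(x))}{\Lambda(q(x)-\ell^*(x))},\qquad u\in\mathbb R .
\]
Since $1/2\le q-\ell^*\le3$, parts (i)--(iii) of Assumption \ref{a:reg} and the bound $P(W_i=\infty|X_i)\ge\eta$ hold for small $\eta$. Also $P\in\PP_s(L/2)$ for $s\le\alpha$ and large $L$. For part (iv), note that $0\in\T$ and that $q<0$ at points arbitrarily close to the origin. Hence $\theta_1\le0$ on $\Theta_0(P)$ (see Lemma \ref{l:v}), and $q(x)-\ell_\theta(x)\ge2\|x\|^2-\|x\|/2>0$ for $\|x\|\ge1/2$. If $q=q_0$, Assumption \ref{a:curv} holds with $\bar x=0$ and $\eta\le1/8$.
\end{example}

\begin{theorem}\label{t:low}
Let $\alpha\in(1,2]$ and $s\in[1,\alpha]$. There is a $c>0$ such that
\begin{equation}\label{e:low}
\liminf_{n\to\infty}P\big(d_H(\CC_n,\Theta_0(P))\ge c\,r_n(s,\alpha)\big)\ge1-\gamma
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] $s=1$ and $\alpha=2$, $\CC_n$ has level $1-\gamma$ over $\PP$, and $P$ is any sequence in $\Q_2$ that satisfies Assumption \ref{a:curv}.
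\item[(ii)] $\alpha=2$, $\CC_n$ has level $1-\gamma$ over $\PP_s(L)$, and $P$ is any sequence in $\Q_2\cap\PP_s(L/2)$ that satisfies Assumption \ref{a:curv}.
\item[(iii)] $\alpha<2$, $\CC_n$ has level $1-\gamma$ over $\PP_s(L)$, and $P$ is a particular sequence in $\Q_\alpha\cap\PP_s(L/2)$, not depending on $\CC_n$. Here $\X$, $B$ and $\T$ are as in Example \ref{ex}, $\eta$ is small and $L$ is large.
\end{itemize}
\end{theorem}

Part (i) and Theorem \ref{t:up} together give (\ref{e:three}). Part (i) applies in particular to a region designed for the given $P$, provided it remains valid for other distributions. The distributions used in the proof differ from $P$ only by a small increase in nonresponse on a few slabs.

Since $r_n(\alpha,\alpha)=\eps_n^{\alpha/(d+2\alpha)}$ for every $w$, Stone's rate is attainable when $\alpha$ is known and imposed. For fixed $w$ and $s<\alpha$, parts (ii) and (iii) show that a region that is valid under $s$ derivatives misses this rate by a power of $n$.

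Observing the lower end $W_i^L$ of the bracket does not remove the bound in part (i). Suppose nonresponse is recorded as $(-\infty,\infty)$ and has conditional probability at least $\eta$. Suppose also that the tangent planes in Assumption \ref{a:curv} satisfy the second inequality $P(W_i^L\le\ell_\theta(X_i)|X_i)\ge\tau$. This is so in Example \ref{ex}, where they lie above $\ell^*$. Raising the plane and adding nonresponse both preserve the second inequality, so the proof applies without change to the two sided identified set.

\section{Rates of Convergence for Other Windows}\label{s:other}

Armstrong's leading examples of windows are balls and boxes. His coverage theorem takes $\sigma_n$ and $c_n$ to be at least a large constant times $\sqrt{\eps_n}$, and I allow any such choice here.

\begin{theorem}\label{t:convex}
Let $\G$ be a class of convex sets that satisfies Assumption \ref{a:count}. Let $\sigma_n\ge\kappa_n$ and $c_n\ge20\kappa_n/\underline\tau$, possibly data dependent. Let $P\in\Q_2$ satisfy Assumption \ref{a:curv}. For large $n$, with probability at least $1-1/n$,
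\[
d_H(\CC_n(\G),\Theta_0(P))\ge c\Big[\eps_n^{2/(d+4)}\vee\big(w\wedge\eps_n^{2/(d+5)}\big)\Big].
\]
The exponent $2/(d+5)$ can be replaced by $1/(d+2)$ if $\G$ consists of Euclidean balls. The same is true if $\G$ consists of boxes with sides parallel to the axes and every coordinate of $\nabla q(\bar x)$ is at least $\eta$ in absolute value.
\end{theorem}

To compare this with (\ref{e:three}), take $w=n^{-\zeta}$. Balls and boxes lose a power of $n$ for $0\le\zeta<2/(d+4)$. Every class of convex windows covered by the theorem loses a power of $n$ for $1/(d+5)<\zeta<2/(d+4)$. For fixed brackets convex windows can be optimal, since the proof of Theorem \ref{t:up} then uses combs with a single tooth.

\section{Conclusion}\label{s:concl}

This paper determines the best rate of convergence to the identified set in one sided quantile regression with bracketed outcomes, under the regularity conditions of Sections \ref{s:setup} and \ref{s:rate}. Armstrong's rate survives bracketing only if the brackets are as narrow as the rate itself, or if enough smoothness is imposed. Variance weighting remains rate optimal, provided the windows follow the cutpoints.

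The results concern rates, and the constants in (\ref{e:tune}) are conservative. I have not treated a single regressor, or contact on the boundary of the support, which arises when no outcomes are missing. For two sided data I have given only the lower bound.

\appendix
\section{Appendix}

Section \ref{ss:unif} reduces the behavior of the statistic to a population calculation. Section \ref{ss:geom} locates the violations of the moment inequality. Section \ref{ss:proofs} proves the theorems.

\subsection{Uniform Convergence Lemmas}\label{ss:unif}

\begin{lemma}\label{l:count}
$\G_{\rm comb}$ satisfies Assumption \ref{a:count} with $A$ depending only on $d$ and $\eta$.
\end{lemma}
\begin{proof}
Any $N$ affine functions on $\mathbb R^k$ have at most $(2N+1)^k$ sign patterns. Fix $2n$ points $(x_i,W_i)$. Membership in (\ref{e:comb}) is determined by three things. The first is $\T'$, for which there are at most $K^2$ choices. The second is the signs of the $4nK$ functions $\ell_\theta(x_i)-t$ and $\ell_\theta(x_i)-t-b$, which are affine in $(\theta,b)$. The third is the signs at the $x_i$ of a quadratic polynomial, whose values are linear in its coefficients. The events $\{W_i\le\ell_{\theta'}(x_i)\}$ depend on the signs of at most $2n$ affine functions of $\theta'$. Since $K\le3n/\eta$, the product of these counts is polynomial in $n$.
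\end{proof}

I use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of events picks out at most $N$ subsets of any $2n$ points, and let $u>0$. Then, outside an event of probability at most $8Ne^{-nu^2/4}$, every $D$ in the class satisfies
\[
P(D)-P_n(D)\le u\sqrt{P(D)}\qquad\text{and}\qquad P_n(D)-P(D)\le u\sqrt{P_n(D)}.
\]
These inequalities imply $|\sqrt{P_n(D)}-\sqrt{P(D)}|\le u$.

Consider all moments $m=[\tau'-I(W_i\le\ell_{\theta'}(X_i))]I(X_i\in G)$ with $\tau'\in[\tau,(1+\tau)/2]$, $\theta'\in\Theta$ and $G\in\G$. Define, with $0/0=0$,
\[
S(m)=\frac{(-E_Pm)\vee0}{\sqrt{P(X_i\in G)}},\qquad \hat S(m)=\frac{(-E_nm)\vee0}{\hat\sigma(m)\vee\sigma_n}.
\]

\begin{lemma}\label{l:unif}
Suppose Assumption \ref{a:count} holds, $n\ge2$ and $10\kappa_n\le\underline\tau$. For each $P\in\PP$, with probability at least $1-1/n$, the following hold for all such $m$.
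\begin{itemize}
\item[(i)] If $\sigma_n\ge\kappa_n$ and $S(m)\le\kappa_n$, then $\hat S(m)\le20\kappa_n/\underline\tau$.
\item[(ii)] If $\sigma_n=\kappa_n$ and $\hat S(m)\le20\kappa_n/\underline\tau$, then $S(m)\le C\kappa_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_n$, and apply the inequality above with $u=\kappa$ to the events in Assumption \ref{a:count}. It fails with probability at most $8n^{-4}\le1/n$. Let $p=P(X_i\in G)$, $\hat p=P_n(X_i\in G)$ and $\Delta=\sqrt{\hat p}+\kappa$. Then $\sqrt p\le\Delta\le\sqrt p+2\kappa$. For each of the two events $D$ that appear in $m$, we have $|P_n(D)-P(D)|\le\kappa(2\sqrt{\hat p}+\kappa)$. Hence $|E_nm-E_Pm|\le4\kappa\Delta$.

For (i), we may assume $E_nm<0$, and then $|E_nm|\le5\kappa\Delta$. Since $|m|\ge\underline\tau$ on $G$,
\[
\underline\tau\sqrt{\hat p}\le\hat\sigma(m)+|E_nm|\le\hat\sigma(m)+\underline\tau\Delta/2 .
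\]
Thus $\Delta\le2(\hat\sigma(m)+\kappa)/\underline\tau\le4(\hat\sigma(m)\vee\sigma_n)/\underline\tau$, which gives (i).

For (ii), $\hat\sigma(m)\vee\kappa\le\Delta$, so $-E_Pm\le(20/\underline\tau+4)\kappa(\sqrt p+2\kappa)$. This gives the claim if $\sqrt p\ge\kappa$. Otherwise $S(m)\le\sqrt p<\kappa$.
\end{proof}

\subsection{Geometry of the Violations}\label{ss:geom}

By Assumption \ref{a:reg}(ii), for $t\in\T\cup\{-\infty\}$ the difference $F(t|x)-\tau$ has the sign of $t-q(x)$. Moreover,
\begin{equation}\label{e:F}
\begin{aligned}
|F(t|x)-\tau|&\ge\eta\,(|t-q(x)|\wedge\eta),\\
|F(t|x)-\tau|&\le|t-q(x)|/\eta\qquad\text{if }|t-q(x)|\le\eta .
\end{aligned}
\end{equation}
By Assumption \ref{a:reg}(iii),
\begin{equation}\label{e:taylor}
|q(y)-q(x)-\nabla q(x)'(y-x)|\le\|y-x\|^\alpha/\eta .
\end{equation}
Define
\[
v(\theta)=\sup\{\ell_\theta(x)-t\mid x\in\X,\ t\in\T,\ q(x)<t\}.
\]

\begin{lemma}\label{l:v}
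Under parts (i)--(iii) of Assumption \ref{a:reg}, $\Theta_0(P)=\{\theta\in\Theta\mid v(\theta)\le0\}$. If $v(\theta)>0$, the distance from $\theta$ to $\Theta_0(P)$ lies between $v(\theta)/\sqrt2$ and $v(\theta)$.
\end{lemma}
\begin{proof}
By (\ref{e:F}), $\theta\in\Theta_0(P)$ if and only if $\lfloor\ell_\theta\rfloor\le q$ almost everywhere on $\X$. If $v(\theta)>0$, then for some $t$ we have $q<t<\ell_\theta$ on a nonempty relatively open subset of $\X$. This set has positive measure. If $v(\theta)\le0$, then $\lfloor\ell_\theta(x)\rfloor>q(x)$ forces $\ell_\theta(x)\in\T$. Such $x$ form a null set because $\beta\ne0$. For the second claim, $v$ is $\sqrt2$-Lipschitz, and lowering $\theta_1$ by $u$ lowers $v$ by $u$.
\end{proof}

\begin{lemma}\label{l:disc}
There is a constant $a_0>0$ with the following property. Let $P\in\Q_\alpha$ and $v(\theta)=a\in(0,a_0]$, and put $h=\eta^4a^{1/\alpha}/4$. Then there are a point $x_c$ and a set $\T'$ of at least $1\vee(\eta h/w)$ consecutive cutpoints such that, for each $t\in\T'$, the disc
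\[
D_t=\{x\mid\ell_\theta(x)=t,\ \|\Pi_\beta(x-x_c)\|\le h\}
\]
lies in $\X$, at distance at least $\eta/2$ from its boundary, and $q\le t-\eta^2a/2$ on $D_t$.
\end{lemma}
\begin{proof}
Choose $a_0$ so that $a\le h$ (possible since $\alpha>1$), $2h/\eta\le\eta/2$ and $a+2h\le\eta$. The choice of $h$ gives $(2h/\eta)^\alpha/\eta\le\eta^2a/2$. Let $\ell^0=\ell_\theta-a$. By Lemma \ref{l:v}, this plane belongs to the identified set. By Assumption \ref{a:reg}(iv), any point where $\ell^0\ge q$ is farther than $\eta$ from the boundary.

\emph{Case $h<w/\eta$.} By compactness there are $t^*\in\T$ and $x^*$ in the closure of $\{q<t^*\}$ with $\ell^0(x^*)=t^*\ge q(x^*)$. In particular $x^*$ is farther than $\eta$ from the boundary. If $\nabla q(x^*)'e<0$, then $q(x^*+ue)<t^*$ for small $u>0$. Hence $\ell^0(x^*+ue)\le t^*$, and so $\beta'e\le0$. As both vectors are nonzero, it follows that $\nabla q(x^*)=\lambda\beta$ for some $\lambda>0$. The bounds on their norms give $\lambda\ge\eta^2$.

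Take $x_c=x^*$ and $\T'=\{t^*\}$. For $x\in D_{t^*}$ we have $\beta'(x-x^*)=-a$ and $\|x-x^*\|\le h+a/\eta\le2h/\eta$. By (\ref{e:taylor}), $q(x)\le t^*-\eta^2a+\eta^2a/2$.

\emph{Case $h\ge w/\eta$.} Let $x_c$ maximize $\ell_\theta-q$ over $\X$. The maximum is at least $a$, by the definition of $v$. So $x_c$ is farther than $\eta$ from the boundary, and $\nabla q(x_c)=\beta$. Some cutpoint lies in $(q(x_c),q(x_c)+w/\eta]$, which gives $q(x_c)<\ell_\theta(x_c)\le q(x_c)+a+h$. The interval $[\ell_\theta(x_c)-h,\ell_\theta(x_c)+h]$ is therefore contained in $[t_1,t_K]$, and it contains at least $\eta h/w$ cutpoints.

Let $\T'$ consist of these cutpoints. For $t\in\T'$ and $x\in D_t$ we have $\|x-x_c\|\le2h/\eta$. By (\ref{e:taylor}), $t-q(x)=\ell_\theta(x)-q(x)\ge a-\eta^2a/2\ge\eta^2a/2$.
\end{proof}

\begin{lemma}\label{l:bias}
Let $P\in\PP_s(L)$. Let $G_t\subseteq\X$ be the tooth at $t$ of a comb of width $b$ built on $\theta'=(\theta_1',\beta)$. Let $\pi(x)$ be the orthogonal projection of $x$ onto the central plane $\{\ell_{\theta'}=t+b/2\}$, and put $\rho=b/(2\|\beta\|)$. Then
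\[
\big|E_P[F(t|X_i)-F(t|\pi(X_i))]I(X_i\in G_t)\big|\le L_1\rho^sP(X_i\in G_t).
\]
\end{lemma}
\begin{proof}
Put $e=\beta/\|\beta\|$, and fix $y$ in the central disc. Let $f(u)$ be the density of $X_i$ at $y+ue$, for $|u|\le\rho$. Note that $\rho\le1$. We have
\[
|F(t|y+ue)-F(t|y)-u\,e'\nabla F(t|y)|\le L\rho^s,\qquad |e'\nabla F(t|y)|\le L .
\]
Since $\log f$ is $L$-Lipschitz, $|f(u)-f(-u)|\le\tanh(L\rho)\,[f(u)+f(-u)]$. Hence
\[
\Big|\int_{-\rho}^\rho uf(u)\,du\Big|\le L\rho^2\int_{-\rho}^\rho f(u)\,du .
\]
Combine these bounds, use $\rho^2\le\rho^s$, and integrate over $y$.
\end{proof}

\subsection{Proofs}\label{ss:proofs}

I use three facts about $M$. The ratio $M(a)/a^2$ is increasing. We have $M(r_n(s,\alpha))=\eps_n$. Finally $M(a)\ge a^{d+2}$ for $a\le1$, so $r_n(s,\alpha)\le\eps_n^{1/(d+2)}$.

\begin{proof}[Proof of Theorem \ref{t:cov}]
By Lemma \ref{l:unif}(i), it suffices to show that $E_Pm\ge0$ for every moment used at any $\theta\in\Theta_0(P)$. For $\CC_n(\G_{\rm comb})$ this follows from the definition of $\Theta_0(P)$.

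For (\ref{e:smoothmom}), consider the tooth $G_t$. On it $\lfloor\ell_{\theta'}\rfloor=t$, because $b\le w$. On the half of the tooth where $\ell_{\theta'}>t+b/2$ we have $\ell_\theta>t$, so $F(t|x)\le\tau$ almost everywhere there. By continuity, $F(t|\cdot)\le\tau$ on the central disc. Lemma \ref{l:bias} now gives $E_PF(t|X_i)I(X_i\in G_t)\le\tau'P(X_i\in G_t)$. Sum over the teeth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}]
Take $s=1$ for the first claim. Let $a=C_0r_n(s,\alpha)$, with $C_0\ge1$ chosen below, and let $n$ be large enough that $a\le a_0$. Fix $\theta$ with $v(\theta)\ge a$. Lower its intercept to obtain $\theta^a$ with $v(\theta^a)=a$, and apply Lemma \ref{l:disc} to $\theta^a$. Put $b=w\wedge c_1a^{1/s}$, with $c_1$ chosen below.

For the first claim, let $c_1=\eta^4/4$. Let $G$ be the comb built on $\theta^a$ with this $b$ and with the $x_c$, $h$ and $\T'$ of the lemma. A point $x$ in the tooth at $t$ is within $b/\eta$ of $D_t$. So $x\in\X$ for large $n$, and
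\[
q(x)\le t-\eta^2a/2+b/\eta^2\le t-\eta^2a/4 .
\]
Since $\ell_\theta(x)\ge t$, (\ref{e:F}) gives $F(\ell_\theta(x)|x)\ge\tau+\eta^3a/4$. The moment for $\theta$ and $G$ therefore satisfies
\begin{equation}\label{e:drift}
-E_Pm\ge(\eta^3a/4)\,P(X_i\in G).
\end{equation}

For the second claim, build the comb on the parameter $\theta'$ obtained by raising the intercept of $\theta^a$ by $b/2$. Its central discs are the $D_t$, and $F(t|\cdot)\ge\tau+\eta^3a/2$ on $D_t$. Choose $c_1$ so that $2L_1(c_1/(2\eta))^s\le\eta^3/4$. For large $n$ the comb lies in $\X$, and the moment (\ref{e:smoothmom}) is among those used at $\theta$. By Lemma \ref{l:bias},
\[
-E_Pm\ge(\eta^3a/2-2L_1\rho^s)\,P(X_i\in G),
\]
so (\ref{e:drift}) holds again.

In both cases
\[
P(X_i\in G)\ge c\,h^{d-1}\,b\,(1\vee\eta h/w)\ge c\,h^{d-1}\min\{\eta h,\ c_1a^{1/s}(1\vee\eta h/w)\}.
\]
With (\ref{e:drift}), this gives $S(m)^2\ge cM(a)\ge cC_0^2\eps_n$, where $c$ does not depend on $C_0$. For large $C_0$, Lemma \ref{l:unif}(ii) shows that every such $\theta$ is excluded from the region, on an event of probability at least $1-1/n$. On the same event the region contains $\Theta_0(P)$. By Lemma \ref{l:v}, the Hausdorff distance is then at most $a$.
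\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
Let $a=c_0r_n(s,\alpha)$, with $c_0\le1$ chosen at the end. Throughout, $n$ is large.

\emph{Step 1: many parameters outside the identified set.} I construct points $x_j$ and parameters $\theta^j\in\Theta$, for $j=1,\dots,N$, with $N\ge n^{1/(5d+10)}$. Writing $\ell_j=\ell_{\theta^j}$, they satisfy
\begin{equation}\label{e:config}
\begin{gathered}
\|x_j-x_k\|\ge a^{1/4}\ \ (j\ne k),\qquad v(\theta^j)\ge a/2,\qquad \ell_j\le q+a\ \text{ on }\X,\\
\ell_j(x)\le q(x)\quad\text{if }\|x-x_j\|\ge(a/\eta)^{1/\alpha}.
\end{gathered}
\end{equation}

Consider parts (i) and (ii). Let $t=q(\bar x)$ and $\nu=\nabla q(\bar x)/\|\nabla q(\bar x)\|$. Let $e$ be a unit vector orthogonal to $\nu$, which exists because $d\ge2$. Put $\rho=\eta^2/4$. For $|u|\le\rho$, (\ref{e:taylor}) shows that
\[
q(\bar x+ue-\rho\nu)<t<q(\bar x+ue+\rho\nu).
\]
So $q=t$ at some point between these two, and that point is within $\eta$ of $\bar x$. Letting $u$ run over multiples of $a^{1/4}$ gives $N\ge\rho a^{-1/4}$ points $x_j$. This is enough, since $a\le\eps_n^{1/(d+2)}$.

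Let $\ell_j$ be the tangent plane to $q$ at $x_j$, raised by $a$. By Assumption \ref{a:curv}, $\theta^j\in\Theta$ and $\ell_j(x)-q(x)\le a-\eta\|x-x_j\|^2$. The point $x_j$ is a limit of points where $q<t$, and $\ell_j(x_j)=t+a$. Hence $v(\theta^j)\ge a$, and (\ref{e:config}) holds.

For part (iii), fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Construct the $x_j$ as above for the function $q_0$ of Example \ref{ex}, with $\bar x=0$ and $t=0$. Let $P$ be the distribution in that example with
\[
q(x)=q_0(x)-a\sum_j\psi(\|x-x_j\|/a^{1/\alpha}).
\]
The bumps have disjoint supports. Their sum has bounded $\|\cdot\|_\alpha$ and a gradient that tends uniformly to zero. So $q$ meets the conditions of the example, and $P\in\Q_\alpha\cap\PP_s(L/2)$.

Let $\ell_j$ be the tangent plane to $q_0$ at $x_j$, so that $q_0-\ell_j=2\|x-x_j\|^2$. This difference exceeds $a$ on the support of every other bump. Thus $\ell_j\le q+a$ everywhere, and $\ell_j(x)\le q(x)$ if $\|x-x_j\|\ge2a^{1/\alpha}$. Note that $2\le\eta^{-1/\alpha}$. Let $\beta_j$ be the slope of $\ell_j$, and let $y=x_j+a\beta_j/(2\|\beta_j\|^2)$. Then $\ell_j(y)=a/2$ and $q(y)=a/2+2\|y-x_j\|^2-a<0$. So $v(\theta^j)\ge a/2$, and (\ref{e:config}) holds.

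\emph{Step 2: distributions under which these parameters are in the identified set.} Let $\psi$ be as above and let $R\ge1/\eta$ be a constant. Put $H=(Ra)^{1/\alpha}$ and $b=(Ra)^{1/s}$, so that $a\le b\le H\le1$. Let $\chi(u)=\sum_{t\in\T}\psi((u-t)/b)$ if $b\le w/4$, and let $\chi\equiv1$ otherwise. Define
\[
\delta_j(x)=\frac a{\eta\tau}\,\psi(\|x-x_j\|/H)\,\chi(\ell_j(x)).
\]
Let $P_j$ be obtained from $P$ by replacing $W_i$ with $\infty$ with probability $\delta_j(X_i)$. It has the same distribution of $X_i$, and $F_j(t|x)=(1-\delta_j(x))F(t|x)$.

To see that $\theta^j\in\Theta_0(P_j)$, let $t=\lfloor\ell_j(x)\rfloor$. If $t\le q(x)$, then $F_j(t|x)\le F(t|x)\le\tau$. If $t>q(x)$, then (\ref{e:config}) gives $\|x-x_j\|\le H$, $0\le\ell_j(x)-t<a$ and $t-q(x)\le a$. Hence $\delta_j(x)=a/(\eta\tau)$, and by (\ref{e:F}),
\[
F_j(t|x)\le\Big(1-\frac a{\eta\tau}\Big)\Big(\tau+\frac a\eta\Big)\le\tau .
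\]

In parts (ii) and (iii) we also need $P_j\in\PP_s(L)$. The first and second derivatives of $\delta_j$ are bounded by $Ca/b$ and $Ca/b^2$, with $C$ independent of $R$. Therefore $\|\delta_j\|_s\le Ca/b^s=C/R$. By the product rule,
\[
\|\delta_jF(t|\cdot)\|_s\le C(1+L)(a+1/R).
\]
Fix $R$ so that this is at most $L/2$ for large $n$. In part (i), take $R=1/\eta$.

\emph{Step 3: these distributions cannot be detected.} The support of $\delta_j$ lies in a ball of radius $2H$. If $b\le w/4$, it also lies in the union of at most $C(1+H/w)$ slabs of thickness $Cb$. If $b>w/4$, then $H\le4bH/w$. In both cases its measure is at most $CH^{d-1}\min\{H,b(1+H/w)\}$.

Let $p(x)=P(W_i=\infty|X_i=x)\ge\eta$. The likelihood ratio of $P_j$ with respect to $P$ is
\[
Z_j=1+\delta_j(X_i)\Big[\frac{I(W_i=\infty)}{p(X_i)}-1\Big].
\]
It satisfies
\[
E_P(Z_j-1)^2\le E_P\delta_j(X_i)^2/\eta\le CM(a)\le Cc_0^2\eps_n,
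\]
where $C$ does not depend on $c_0$. The supports of the $\delta_j$ are disjoint, since $4H<a^{1/4}$. So $E_PZ_jZ_k=1$ for $j\ne k$. The chi-squared divergence of the mixture $N^{-1}\sum_jP_j^n$ from $P^n$ is therefore
\[
\frac1{N^2}\sum_j\big[(E_PZ_j^2)^n-1\big]\le\frac{n^{Cc_0^2}}N .
\]
For small $c_0$ this tends to zero, and so does the total variation distance.

Let $\mathcal E$ be the event that $\CC_n$ contains at least one $\theta^j$. By Step 2 and the coverage requirement, $\mathcal E$ has probability at least $1-\gamma-o(1)$ under each $P_j$, uniformly in $j$. The same is then true under the mixture, and hence under $P$. On $\mathcal E$, Lemma \ref{l:v} gives $d_H(\CC_n,\Theta_0(P))\ge a/(2\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:convex}]
Let $\ell_\theta$ be the tangent plane to $q$ at $\bar x$, raised by a small $a>0$. As in Step 1 above, $v(\theta)\ge a$. By Lemmas \ref{l:unif}(i) and \ref{l:v}, it suffices to show that $S(m)\le\kappa_n$ for all moments at $\theta$ when $a$ is a small constant times the stated rate.

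Put
\[
z(x)=\big(\ell_\theta(x)-\lfloor\ell_\theta(x)\rfloor\big)\wedge1,\qquad y(x)=\eta\|x-\bar x\|^2+z(x)\le5 .
\]
Assumption \ref{a:curv} gives $q-\lfloor\ell_\theta\rfloor\ge y-a$. Let $\bar m(x)=\tau-F(\ell_\theta(x)|x)$. By (\ref{e:F}), treating the two signs of $q-\lfloor\ell_\theta\rfloor$ separately,
\[
\bar m\ge-a/\eta\qquad\text{and}\qquad\bar m\ge\eta^2y/5-2a/\eta .
\]
Consider a window $G$ whose moment has $E_Pm<0$. Let $G'=G\cap\X$, which is convex with positive volume, and let $\xi$ be uniform on $G'$. The two inequalities and the bounds on the density of $X_i$ give
\begin{equation}\label{e:window}
S(m)^2\le Ca^2|G'|,\qquad E\|\xi-\bar x\|^2\le Ca,\qquad Ez(\xi)\le Ca .
\end{equation}

Suppose a nonconstant affine function has a range of length $r$ on $G'$. Then its value at $\xi$ has density at most $d/r$. This is because $G'$ contains, up to a null set, the double cone spanned by any level section and two points where the function is extreme.

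By (\ref{e:window}) and Markov's inequality, $\|\xi-\bar x\|\le C\sqrt a$ with probability at least $1/2$. The density bound then shows that $G'$ has width at most $C\sqrt a$ in every direction. So $G'$ lies within $C\sqrt a$ of $\bar x$, and
\begin{equation}\label{e:vol1}
|G'|\le Ca^{d/2}.
\end{equation}

Similarly, $z(\xi)\le u$ with probability at least $1/2$, for some $u=Ca$. Suppose that $a\le cw$, with $c$ small enough that $u\le w/(4d)$. Let $r$ be the length of the range of $\ell_\theta$ on $G'$. At most $r/w+2$ of the intervals $[t,t+u]$, $t\in\T$, meet this range. Thus
\[
\frac12\le\Big(\frac rw+2\Big)\frac{ud}r\le\frac14+\frac{2ud}r,
\]
and so $r\le8du$. Hence $G'$ has width at most $Ca$ in the direction of $\beta$, and
\begin{equation}\label{e:vol2}
|G'|\le Ca^{(d+1)/2}\qquad\text{if }a\le cw .
\end{equation}

For small $a$, $G'$ does not meet the boundary of $\X$, so $G=G'$ by convexity. If $G$ is a ball, its radius is therefore at most $Ca$. If $G$ is a box with sides $h_1,\dots,h_d$, then $r=\sum_k|\beta_k|h_k$, and each side is at most $Ca$. In these two cases
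\begin{equation}\label{e:vol3}
|G'|\le Ca^d\qquad\text{if }a\le cw .
\end{equation}

By (\ref{e:window}) and (\ref{e:vol1}), $S(m)\le\kappa_n$ if $a\le c\,\eps_n^{2/(d+4)}$. By (\ref{e:vol2}), the same holds if $a\le c(w\wedge\eps_n^{2/(d+5)})$. By (\ref{e:vol3}), it holds for balls and boxes if $a\le c(w\wedge\eps_n^{1/(d+2)})$.
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116. Version of October 2011, posted on arXiv in December 2011.

Armstrong, T. B. (2018). On the choice of test statistic for conditional moment inequalities. \emph{Journal of Econometrics} 203, 241--255.

Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194, 24--43.

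Beresteanu, A. and Y. Sasaki (2021). Quantile regression with interval data. \emph{Econometric Reviews} 40, 562--583.

Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.

Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics} 32, 1805--1840.

Chen, L.-Y. and S. Lee (2019). Breaking the curse of dimensionality in conditional moment inequalities for discrete choice models. \emph{Journal of Econometrics} 210, 482--497.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34, 186--227.

D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.

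D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.

Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25, 2547--2554.

Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. \emph{Journal of Econometrics} 27, 313--333.

Manski, C. F. and E. Tamer (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica} 70, 519--546.

Rosen, A. M. and T. Ura (2025). Finite sample inference for the maximum score estimand. \emph{Review of Economic Studies} 92.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.

Tang, R., M. Banerjee and M. R. Kosorok (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. \emph{Annals of Statistics} 40, 45--72.

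Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. \emph{Annals of Statistics} 25, 948--969.

\endgroup
\end{document}
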